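\documentclass[11pt]{article}
\usepackage[margin=23.4mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trace}{Trace}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vvec}{vec}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tK}{\tilde{K}}
\newcommand{\Es}{\mathcal{E}_\ast}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cB}{\mathcal{B}}

\title{An Elementary Proof of Local Convergence for Action-Dependent Policies
in Multi-Agent Linear Quadratic Regulation}
\author{Claude}
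\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-agent linear quadratic regulation (LQR), an action-dependent policy
(ADP) lets each agent use the inputs of some other agents as well as the states
it senses. Liu, Jing and Wang proved, under a degree condition on the network
and a rank condition on the centralized optimal gain, that the projected
gradient flow converges locally and exponentially to a globally optimal ADP.
Their argument relies on the Morse--Bott property, the Polyak--{\L}ojasiewicz
inequality and two theorems on analytic gradient flows. We give a short proof
that uses none of these. The optimal ADPs form an affine subspace, and the
optimality gap is a positive definite quadratic form, with smooth coefficients,
in the displacement from that subspace. One application of the product rule
then shows that a nearby trajectory never moves away from any nearby optimal
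policy, and that its distance to the subspace decays exponentially. Besides
stabilizability and positive definite weights and initial covariance, we assume
only that some ADP represents the centralized optimal gain. Under the same
assumptions we also prove the companion theorem for a small partial
regularization, with a neighborhood of attraction that does not depend on the
penalty parameter.
\end{abstract}

\section{Introduction}

Policy gradient methods solve the centralized linear quadratic regulation (LQR)
problem despite its nonconvexity \cite{fazel}. In a multi-agent system,
however, each agent senses only part of the state, and the centralized optimal
gain usually violates the resulting sparsity constraint.

Liu, Jing and Wang \cite{ljw} addressed this obstacle with
\emph{action-dependent policies} (ADPs) $u=-Kx+Lu$, in which $K$ follows the
sensing graph and $L$ follows an acyclic \emph{action dependency graph} (ADG).
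The effective gain $(I-L)^{-1}K$ can be dense although $K$ and $L$ are sparse.
Their main optimality guarantee \cite[Theorem 4]{ljw} states that, under a
degree condition and a rank condition, the projected gradient flow (PGF)
started near an optimal ADP converges to an ADP attaining the centralized
optimal cost. Both the distance to the optimal set and the optimality gap decay
exponentially. A companion result \cite[Theorem 5]{ljw} treats a small penalty
on $L$.

Since the optimal ADPs need not be isolated, the proof in \cite{ljw} draws on
the general theory of degenerate minima. This raises a question:

\textit{Does local convergence to an optimal ADP follow directly from the
algebra of the parameterization?}

It does. If $\tK_\ast$ is the centralized optimal gain, then
\begin{equation}\label{eq:key}
(I-L)^{-1}K-\tK_\ast=(I-L)^{-1}\bigl(K+L\tK_\ast-\tK_\ast\bigr).
\end{equation}
The error in the gain is thus an invertible matrix times an \emph{affine}
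function of $(L,K)$. Combined with completion of squares, this makes the
Euclidean distance to each nearby optimal policy a Lyapunov function.

\subsection{Main contributions}
Both results concern a stabilizable system with positive definite weights and
initial covariance, for which some ADP represents $\tK_\ast$. This hypothesis
is strictly weaker than that of \cite[Theorems 4 and 5]{ljw} (see
Section~\ref{sec:rep}).
\begin{itemize}[leftmargin=*]
\item \textbf{A direct proof of local convergence to global optimality:} We
prove \cite[Theorem 4]{ljw} with the same range of exponential rates (see
Theorem~\ref{thm:main}). Existence for all time, stability, exponential decay
and convergence to a single point all come from one first-order inequality (see
Proposition~\ref{pro:land}). The whole proof consists of Lemma~\ref{lem:sq} and
Appendices~\ref{app:land} and~\ref{app:main}. Beyond calculus and the basic
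existence theory of differential equations, it uses only the solvability of the
Riccati equation.

\item \textbf{A fixed neighborhood of attraction under regularization:} The
same formula for the cost gives \cite[Theorem 5]{ljw} in a stronger form (see
Theorem~\ref{thm:reg}). For every sufficiently small penalty $\lambda$, the
regularized minimizer is unique and attracts a ball independent of $\lambda$,
at an exponential rate of at least a constant times $\lambda$. The proof also
supplies a uniformity in $\lambda$ that the original argument does not address
(see Example 2).
\end{itemize}

\subsection{Related work}
\begin{itemize}[leftmargin=*]
\item \textbf{Action-dependent policies in LQR:} The model and the two
convergence theorems are due to \cite{ljw}. So are the representation criterion
in Proposition~\ref{pro:rep}, the observation that the optimal set is affine,
and the limiting argument that opens Appendix~\ref{app:reg}. The proof of
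\cite[Theorem 4]{ljw} computes the tangent map of the parameterization and the
Hessian of the cost, and verifies the Morse--Bott (MB) property. It then
obtains the Polyak--{\L}ojasiewicz (PL) inequality and quadratic growth from
\cite{rb}. Stability and convergence to a point are taken from the theory of
analytic gradient flows, for which see \cite{ak,ama}.

\item \textbf{Convergence to non-isolated minima:} Once MB or PL has been
verified, one could also conclude by the generalized principle of linearized
stability \cite{psz} or by a trajectory length estimate (see \cite{rb} and its
references). We need neither the verification nor these tools. Our inequality
is a relative of the restricted secant inequality \cite{zy} and the aiming
condition \cite{aim}, which compare the negative gradient with the direction of
the \emph{nearest} minimizer. As \cite{aim} points out, the comparison with a
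fixed minimizer can fail when the optimal set is curved. Here it holds for all
nearby minimizers at once, which is what shortens the proof. The final Cauchy
estimate is the standard one for Fej\'er monotone sequences
\cite[Chapter 5]{bc}.

\item \textbf{Cost identities in LQR:} Lemma~\ref{lem:sq} is the classical
completion of squares, and a special case of the almost-smoothness identity of
\cite{fazel}. That identity was recently used in \cite{sbm} to obtain
star-convexity estimates for gain-scheduled LQR, where the gains depend
linearly and injectively on the parameters.
\end{itemize}

\subsection{Organization and notation}
\noindent\textbf{Organization:} Section~\ref{sec:pre} sets up the problem, and
Section~\ref{sec:rep} compares our hypothesis with that of \cite{ljw}.
Section~\ref{sec:land} describes the cost near the optimal set.
Section~\ref{sec:opt} states the convergence theorems, and
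Section~\ref{sec:con} concludes.

\noindent\textbf{Notation:} Matrices and pairs of matrices carry the Frobenius
inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The open ball
with center $z$ and radius $r$ is $\cB(z,r)$. The derivative of a map $H$ at $z$
in direction $h$ is $DH(z)[h]$. We write $\rho(\cdot)$ for the spectral radius,
and $\succ0$ ($\succeq0$) for positive (semi-)definiteness.

\section{Preliminaries and problem formulation}\label{sec:pre}
This section recalls the centralized problem and the policy class of
\cite{ljw}.

\subsection{Centralized multi-agent LQR}
Consider $N$ agents, each with $n$ states and $m$ inputs, and joint dynamics
$x_{\tau+1}=Ax_\tau+Bu_\tau$. Let
$\cS=\{\tK\in\R^{mN\times nN}:\rho(A-B\tK)<1\}$ be the open set of stabilizing
gains. The cost of the feedback $u_\tau=-\tK x_\tau$ with $\tK\in\cS$ is
\[
J_0(\tK)=\mathbb{E}\sum_{\tau=0}^{\infty}
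\bigl(x_\tau^\top Qx_\tau+u_\tau^\top Ru_\tau\bigr).
\]
As in \cite{ljw}, the following is assumed throughout.
\begin{assumption}\label{ass:lqr}
The pair $(A,B)$ is stabilizable, $Q\succ0$, $R\succ0$, and
$\Sigma=\mathbb{E}[x_0x_0^\top]\succ0$.
\end{assumption}
It is classical \cite[Section 2.4]{lewis} that there are then $P\succeq0$ and
$\tK_\ast\in\cS$ satisfying the Riccati equation, which we write as
\begin{equation}\label{eq:are}
R_\ast\tK_\ast=B^\top PA,\qquad
Q+A^\top PA-P=\tK_\ast^\top R_\ast\tK_\ast,\qquad
R_\ast\triangleq R+B^\top PB.
\end{equation}
For $\tK\in\cS$ and $F=A-B\tK$, put
$Y(\tK)=\sum_{\tau\ge0}F^\tau\Sigma(F^\top)^\tau\succeq\Sigma$. This matrix is
smooth in $\tK$, because $\vvec Y(\tK)=(I-F\otimes F)^{-1}\vvec\Sigma$.

\begin{lemma}[Completion of squares]\label{lem:sq}
Let $J_\ast=\trace(P\Sigma)$, and let $\sigma>0$ be the product of the smallest
eigenvalues of $R$ and $\Sigma$. For every $\tK\in\cS$,
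\begin{equation}\label{eq:sq}
J_0(\tK)-J_\ast
=\trace\bigl[(\tK-\tK_\ast)^\top R_\ast(\tK-\tK_\ast)Y(\tK)\bigr]
\ge\sigma\|\tK-\tK_\ast\|^2.
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:are},
\[
x_\tau^\top Qx_\tau+u_\tau^\top Ru_\tau+x_{\tau+1}^\top Px_{\tau+1}
-x_\tau^\top Px_\tau
=(u_\tau+\tK_\ast x_\tau)^\top R_\ast(u_\tau+\tK_\ast x_\tau).
\]
Set $u_\tau=-\tK x_\tau$, sum over $\tau$ using $x_\tau\to0$, and take
expectations. The inequality follows from $R_\ast\succeq R$ and
$Y(\tK)\succeq\Sigma$.
\end{proof}
In particular, $\tK_\ast$ is the unique centralized optimal gain and $J_\ast$
is its cost.

\subsection{Action-dependent policies}
Agent $i$ senses the states of the agents in a set $S_i\ni i$, and receives the
inputs of the agents in a set $A_i$. These are its in-neighbors in the sensing
graph and in the ADG. Since the ADG is acyclic, the agents can be numbered so
that $A_i\subseteq\{1,\dots,i-1\}$. In block notation, define
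\[
\cK=\{K\in\R^{mN\times nN}:K_{ij}=0\text{ for }j\notin S_i\},\qquad
\cL=\{L\in\R^{mN\times mN}:L_{ij}=0\text{ for }j\notin A_i\}.
\]
An ADP is a pair $z=(L,K)\in\cL\times\cK$, acting by $u=-Kx+Lu$. As $L$ is
strictly lower triangular, this is the feedback $u=-T(z)x$ with
\[
T(z)=(I-L)^{-1}K.
\]
Let $\cM=T(\cL\times\cK)$ be the set of representable gains. On the open subset
$\cF=T^{-1}(\cS)$ of $\cL\times\cK$, the cost and its partial regularization
are the smooth functions
\[
J(z)=J_0(T(z)),\qquad J_\lambda(z)=J(z)+\frac{\lambda}{2}\|L\|^2
\quad(\lambda>0).
\]
All balls and gradients are taken in the Euclidean space $\cL\times\cK$. Such a
gradient is the orthogonal projection of the unconstrained one, so the PGFs of
\cite{ljw} are
\begin{align}
\dot z&=-\nabla J(z),\label{eq:pgf}\\
\dot z&=-\nabla J_\lambda(z).\label{eq:pgfr}
\end{align}

\section{Policy representation}\label{sec:rep}
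By Lemma~\ref{lem:sq}, the ADPs that attain $J_\ast$ form the set
$\Es\triangleq T^{-1}(\tK_\ast)\subseteq\cF$. Convergence to such a policy
requires that one exist, and this is our only further hypothesis.

\begin{assumption}[Representability]\label{ass:rep}
$\tK_\ast\in\cM$; equivalently, $\Es\neq\emptyset$.
\end{assumption}

To compare it with the hypothesis of \cite{ljw}, let
$S_i^c=\{1,\dots,N\}\setminus S_i$. Denote by $\mathcal{Y}_i(\tK)$ and
$\mathcal{Z}_i(\tK)$ the submatrices of $\tK$ with block columns $S_i^c$ and
block rows $A_i$ and $A_i\cup\{i\}$, respectively. Let $S_0$ be the set of
gains with $\rank\mathcal{Y}_i(\tK)<n|S_i^c|$ for some $i$. The
\emph{complementary sparsity condition II} of \cite{ljw} is the degree
condition
\begin{equation}\label{eq:deg}
m|A_i|\ge n|S_i^c|,\qquad i=1,\dots,N.
\end{equation}

\begin{proposition}[{\cite[Theorem 1]{ljw}}]\label{pro:rep}
Representable gains are described as follows.

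1) $\tK\in\cM$ if and only if
$\rank\mathcal{Y}_i(\tK)=\rank\mathcal{Z}_i(\tK)$ for all $i$.

2) The complement of $S_0$ is contained in $\cM$. It is open and dense if
\eqref{eq:deg} holds, and empty otherwise.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:rep}.
\end{proof}

Theorems 4 and 5 of \cite{ljw} assume $\cK\cap\cS\ne\emptyset$, condition
\eqref{eq:deg}, and $\tK_\ast\notin S_0$. By Proposition~\ref{pro:rep}, the
last of these already implies Assumption~\ref{ass:rep}. The converse is false.

\medskip
\noindent\textbf{Example 1:} Take $N=2$, $m=n=1$, $S_i=\{i\}$, $A_2=\{1\}$, and
\[
A=\frac12\begin{bmatrix}1&0\\1&1\end{bmatrix},\qquad B=R=\Sigma=I,\qquad
Q=I-\frac12A^\top A\succ0.
\]
Then $P=I$ and $\tK_\ast=A/2\notin\cK$. The ADP with $L_{21}=1$ and $K=I/4$
represents $\tK_\ast$, although \eqref{eq:deg} fails for $i=1$.\hfill$\square$

\section{Optimization landscape near the optimal set}\label{sec:land}
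Define the linear map $\Phi(L,K)=K+L\tK_\ast$ on $\cL\times\cK$. By
\eqref{eq:key}, $\Es=\{z:\Phi z=\tK_\ast\}$, which under
Assumption~\ref{ass:rep} is a translate of $\ker\Phi$. Let $\Pi$ be the
orthogonal projection onto $\cW=(\ker\Phi)^\perp$; this space is nonzero since
$\Phi(0,K)=K$. Write $\pi(z)$ for the point of $\Es$ nearest to $z$. The
displacement of $z$ from $\Es$ is then
\begin{equation}\label{eq:v}
v(z)\triangleq z-\pi(z)=\Pi(z-p)\qquad\text{for every }p\in\Es.
\end{equation}

\begin{proposition}[Factorization and secant inequality]\label{pro:land}
Let Assumptions~\ref{ass:lqr} and~\ref{ass:rep} hold.

1) There are symmetric positive definite operators $H(z)$ on $\cW$, smooth in
$z\in\cF$, such that
\begin{equation}\label{eq:fac}
J(z)-J_\ast=\langle v(z),H(z)v(z)\rangle.
\end{equation}

2) Let $z_\ast\in\Es$, let $\mu_\ast>0$ be the smallest eigenvalue of
$2H(z_\ast)$, and let $0<\mu<\mu_\ast$. There is an open ball $\cU$ centered at
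$z_\ast$, with closure in $\cF$, such that
\begin{equation}\label{eq:sec}
\langle\nabla J(z),z-p\rangle\ge\mu\|v(z)\|^2
\qquad\text{for all }z\in\cU\text{ and all }p\in\cU\cap\Es.
\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:land}.
\end{proof}

\section{Globally optimal policy synthesis}\label{sec:opt}
We treat the flow \eqref{eq:pgf} first, and then its regularized version
\eqref{eq:pgfr}.

\subsection{Convergence of the PGF for cost $J$}
The main theorem follows from three choices of $p$ in \eqref{eq:sec}. The
center of the ball gives stability. The projection of the current point gives
the rate. The projection of an earlier point gives convergence.

\begin{theorem}[Local exponential convergence to an optimal ADP]\label{thm:main}
Let Assumptions~\ref{ass:lqr} and~\ref{ass:rep} hold. Given $z_\ast\in\Es$ and
$0<\mu<\mu_\ast$, let $\cU$ be the ball of Proposition~\ref{pro:land}. There is
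$C>0$ such that every solution of \eqref{eq:pgf} with $z(0)\in\cU$ exists and
remains in $\cU$ for all $t\ge0$, and satisfies the following with
$d_0=\dist[z(0),\Es]$:

1) $z(t)$ converges to a point $z_\infty\in\Es$, and
$\|z(t)-z_\infty\|\le2d_0e^{-\mu t}$;

2) $\dist[z(t),\Es]\le d_0e^{-\mu t}$ and
$0\le J(z(t))-J_\ast\le Cd_0^2e^{-2\mu t}$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
Since $v(z_\ast)=0$, formula \eqref{eq:fac} gives
$\nabla^2J(z_\ast)=2\Pi H(z_\ast)\Pi$. Hence $\mu_\ast$ is the smallest
positive eigenvalue of the Hessian, which is also the threshold for the rates
in the proof of \cite[Theorem 4]{ljw}.
\end{remark}

\subsection{Convergence of the PGF for cost $J_\lambda$}
On $\Es$ we have $K=(I-L)\tK_\ast$, so $(L,K)\mapsto L$ maps $\Es$ bijectively
onto an affine subspace of $\cL$. Therefore exactly one point
$\bar z=(\bar L,\bar K)$ of $\Es$ minimizes $\|L\|$.

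\begin{theorem}[Local exponential convergence under regularization]\label{thm:reg}
Under Assumptions~\ref{ass:lqr} and~\ref{ass:rep}, there are constants
$r,c,\delta>0$ with $\cB(\bar z,r)\subseteq\cF$ such that, for all
$\lambda\in(0,\delta)$:

1) $J_\lambda$ has a unique global minimizer $z_\lambda$ on $\cF$, and
$z_\lambda\in\cB(\bar z,r)$;

2) every solution of \eqref{eq:pgfr} with $z(0)\in\cB(\bar z,r)$ exists for all
$t\ge0$, and
\[
\|z(t)-z_\lambda\|\le e^{-c\lambda t}\|z(0)-z_\lambda\|.
\]
Moreover, $z_\lambda\to\bar z$ as $\lambda\to0$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:reg}.
\end{proof}

The proof of \cite[Theorem 5]{ljw} chooses a neighborhood of $\bar z$ on which
$\nabla^2J_\lambda\succ0$, and then decreases $\lambda$ until $z_\lambda$ lies
in it. The next example shows that this neighborhood cannot in general be
chosen independently of $\lambda$. Appendix~\ref{app:reg} resolves the issue
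through the estimate $\|v(z_\lambda)\|^2=o(\lambda)$.

\medskip
\noindent\textbf{Example 2:} Take $N=2$, $m=n=1$, $S_1=S_2=\{1,2\}$,
$A_2=\{1\}$, $A=0$ and $B=Q=R=\Sigma=I$. The hypotheses of \cite{ljw} hold,
with $\tK_\ast=0$ and $\bar z=0$. For $|k|<1$, Lemma~\ref{lem:sq} gives
\[
J\left(\begin{bmatrix}0&0\\ \ell&0\end{bmatrix},
\begin{bmatrix}k&0\\k&0\end{bmatrix}\right)-J_\ast
=\frac{2k^2\bigl(1+(1+\ell)^2\bigr)}{1-k^2}.
\]
At $\ell=0$, the Hessian of this function of $(k,\ell)$ has determinant
$-32k^2+\mathcal{O}(k^4)$. So every neighborhood of $\bar z$ contains a point
at which $\nabla^2J_\lambda$ is indefinite for all sufficiently small
$\lambda$.\hfill$\square$

\section{Conclusion}\label{sec:con}
When the centralized optimal gain is representable, local exponential
convergence of the PGF follows from completion of squares, the identity
\eqref{eq:key} and the product rule. Differentiating once more handles a small
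partial regularization. Like the theorems they recover, both results are local.
We have not revisited the results of \cite{ljw} on convergence of the
regularized flow to a stationary point from an arbitrary feasible policy, or on
large penalties, and our proofs do not use them.

\appendix

\section{Proof of Proposition \ref{pro:rep}}\label{app:rep}
\begin{proof}
We follow the row-wise argument of \cite{ljw}.

1) A gain $\tK$ lies in $\cM$ exactly when $(I-L)\tK\in\cK$ for some $L\in\cL$.
In block row $i$, this says that
$\tK_{i,S_i^c}=L_{i,A_i}\,\mathcal{Y}_i(\tK)$. Different block rows involve
different unknowns, and the $i$th equation is solvable exactly when
$\rank\mathcal{Y}_i(\tK)=\rank\mathcal{Z}_i(\tK)$.

2) Outside $S_0$, both ranks equal the number $n|S_i^c|$ of columns, so 1)
applies. The set $S_0$ is the zero set of the polynomial
$\prod_i\det\bigl(\mathcal{Y}_i(\tK)^\top\mathcal{Y}_i(\tK)\bigr)$, where an
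empty determinant equals $1$. Under \eqref{eq:deg}, each factor is a nonzero
polynomial, so the complement of $S_0$ is open and dense. Otherwise some factor
vanishes identically.
\end{proof}

\section{Proof of Proposition \ref{pro:land}}\label{app:land}
\begin{proof}
1) For $z=(L,K)\in\cF$, let $H(z)$ be the symmetric operator on $\cW$ with
quadratic form
\[
\langle w,H(z)w\rangle
=\trace\bigl[(\Phi w)^\top(I-L)^{-\top}R_\ast(I-L)^{-1}(\Phi w)\,Y(T(z))\bigr].
\]
It is smooth in $z$. It is positive definite because $R_\ast\succ0$,
$Y(T(z))\succ0$, and $\Phi$ is injective on $\cW$. Since
$\Phi\pi(z)=\tK_\ast$, identity \eqref{eq:key} reads
$T(z)-\tK_\ast=(I-L)^{-1}\Phi v(z)$. Substituting this into \eqref{eq:sq} gives
\eqref{eq:fac}.

2) Let $p\in\Es$. By \eqref{eq:v}, $Dv(z)[z-p]=\Pi(z-p)=v(z)$. The product rule
applied to \eqref{eq:fac} therefore yields
\[
\langle\nabla J(z),z-p\rangle
=\bigl\langle v(z),\bigl(2H(z)+DH(z)[z-p]\bigr)v(z)\bigr\rangle.
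\]
The symmetric operator $2H(z)+DH(z)[z-p]$ is continuous in $(z,p)$, and equals
$2H(z_\ast)\succ\mu I$ at $z=p=z_\ast$. Hence it is $\succeq\mu I$ whenever $z$
and $p$ lie in a sufficiently small ball about $z_\ast$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
\begin{proof}
As long as $z(t)\in\cU$, inequality \eqref{eq:sec} gives
\begin{equation}\label{eq:fej}
\frac{d}{dt}\|z(t)-p\|^2=-2\langle\nabla J(z(t)),z(t)-p\rangle\le0
\qquad\text{for every }p\in\cU\cap\Es.
\end{equation}
Taking $p=z_\ast$ confines the solution to the compact ball
$\{z:\|z-z_\ast\|\le\|z(0)-z_\ast\|\}\subset\cU$, so it exists for all $t\ge0$.

For $z\in\cU$ we have $\pi(z)\in\cU$, because
$\|\pi(z)-z_\ast\|\le\|z-z_\ast\|$. Thus \eqref{eq:sec} applies with
$p=\pi(z)$, and along the solution
\[
\frac{d}{dt}\|v(z)\|^2=2\langle v(z),\Pi\dot z\rangle
=-2\langle\nabla J(z),z-\pi(z)\rangle\le-2\mu\|v(z)\|^2.
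\]
Hence $\dist[z(t),\Es]=\|v(z(t))\|\le d_0e^{-\mu t}$. By \eqref{eq:fac},
statement 2) holds with $C$ the maximum of the operator norm of $H$ on the
closure of $\cU$.

Finally, fix $t$ and take $p=\pi(z(t))$ in \eqref{eq:fej}. For every $s\ge t$,
\[
\|z(s)-z(t)\|\le\|z(s)-p\|+\|z(t)-p\|\le2\|z(t)-p\|\le2d_0e^{-\mu t}.
\]
By the Cauchy criterion the solution has a limit $z_\infty$, which lies in the
closed set $\Es$ by 2). Letting $s\to\infty$ proves 1).
\end{proof}

\section{Proof of Theorem \ref{thm:reg}}\label{app:reg}
\begin{proof}
\textbf{Step 1: Location of the minimizers.} Let
$\Omega_\lambda=\{z\in\cF:J_\lambda(z)\le J_\lambda(\bar z)\}$. By
Lemma~\ref{lem:sq}, each $z=(L,K)\in\Omega_\lambda$ satisfies
\begin{equation}\label{eq:loc}
\sigma\|T(z)-\tK_\ast\|^2\le J(z)-J_\ast
\le\frac{\lambda}{2}\bigl(\|\bar L\|^2-\|L\|^2\bigr).
\end{equation}
Suppose that $\lambda_j\to0$ and $z_j=(L_j,K_j)\in\Omega_{\lambda_j}$. Then
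$\|L_j\|\le\|\bar L\|$ and $T(z_j)\to\tK_\ast$, so $K_j=(I-L_j)T(z_j)$ is
bounded too. Every accumulation point of $(z_j)$ lies in $\Es$ and has
$\|L\|\le\|\bar L\|$, hence equals $\bar z$. It follows that any given ball
about $\bar z$ contains $\Omega_\lambda$ once $\lambda$ is small.

Fix a compact ball $\mathcal{V}\subset\cF$ about $\bar z$. For small $\lambda$
we have $\Omega_\lambda\subseteq\mathcal{V}$, so a minimizer of $J_\lambda$ on
$\mathcal{V}$ is a global minimizer. Choose one and call it $z_\lambda$. Then
$z_\lambda\to\bar z$, so the right side of \eqref{eq:loc} at $z_\lambda$ is
$o(\lambda)$. Choose $a>0$ with $H\succeq2aI$ on $\mathcal{V}$. Then
\eqref{eq:fac} gives
\begin{equation}\label{eq:small}
\|v(z_\lambda)\|^2\le\frac{J(z_\lambda)-J_\ast}{2a}=o(\lambda).
\end{equation}

\textbf{Step 2: Convexity along segments from $z_\lambda$.} Let $M>0$ bound the
operator norms of $DH$ and $D^2H$ on $\mathcal{V}$. Take $y\in\mathcal{V}$ and
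$h=(h_L,h_K)\in\cL\times\cK$. Differentiating \eqref{eq:fac} twice and applying
Young's inequality to the middle term, we obtain
\begin{equation}\label{eq:hess}
\begin{aligned}
\nabla^2J(y)[h,h]
&=2\langle\Pi h,H(y)\Pi h\rangle+4\langle\Pi h,DH(y)[h]\,v(y)\rangle
+\langle v(y),D^2H(y)[h,h]\,v(y)\rangle\\
&\ge2a\|\Pi h\|^2-b\|v(y)\|^2\|h\|^2,\qquad b\triangleq M+2M^2/a.
\end{aligned}
\end{equation}
If $\Pi h=0$ and $h_L=0$, then $h_K=\Phi h=0$. Hence there is $c>0$ with
\begin{equation}\label{eq:pd}
a\|\Pi h\|^2+\|h_L\|^2\ge2c\|h\|^2\qquad\text{for all }h.
\end{equation}
Choose $r>0$ with $\cB(\bar z,3r)\subseteq\mathcal{V}$ and $2b(6r)^2\le a$. By
Step 1 and \eqref{eq:small}, there is $\delta\in(0,1)$ such that
$\Omega_\lambda\subseteq\cB(\bar z,r)$ and $2b\|v(z_\lambda)\|^2\le c\lambda$
for all $\lambda\in(0,\delta)$. Fix such a $\lambda$.

Let $z\in\cB(\bar z,3r)$, $h=z-z_\lambda$, and $y=z_\lambda+sh$ with
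$s\in[0,1]$. Then $\|h\|\le6r$. Also $v(y)=v(z_\lambda)+s\Pi h$, so
\[
b\|v(y)\|^2\|h\|^2\le2b\bigl(\|v(z_\lambda)\|^2+\|\Pi h\|^2\bigr)\|h\|^2
\le c\lambda\|h\|^2+a\|\Pi h\|^2.
\]
Together with \eqref{eq:hess}, \eqref{eq:pd} and $\lambda<1$, this gives
\[
\nabla^2J_\lambda(y)[h,h]\ge a\|\Pi h\|^2+\lambda\|h_L\|^2-c\lambda\|h\|^2
\ge c\lambda\|h\|^2.
\]
Integrating over $s\in[0,1]$ and using $\nabla J_\lambda(z_\lambda)=0$, we get
\begin{equation}\label{eq:secr}
\langle\nabla J_\lambda(z),z-z_\lambda\rangle\ge c\lambda\|z-z_\lambda\|^2
\qquad\text{for all }z\in\cB(\bar z,3r).
\end{equation}

\textbf{Step 3: Uniqueness and convergence.} Every global minimizer of
$J_\lambda$ is a stationary point in $\Omega_\lambda\subseteq\cB(\bar z,r)$, so
it equals $z_\lambda$ by \eqref{eq:secr}. This proves 1).

Now let $z(0)\in\cB(\bar z,r)$. The closed ball about $z_\lambda$ of radius
$\|z(0)-z_\lambda\|<2r$ lies in $\cB(\bar z,3r)$. As long as
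$z(t)\in\cB(\bar z,3r)$, inequality \eqref{eq:secr} gives
\[
\frac{d}{dt}\|z(t)-z_\lambda\|^2\le-2c\lambda\|z(t)-z_\lambda\|^2.
\]
So the solution stays in that closed ball, exists for all $t\ge0$, and
satisfies 2).
\end{proof}

\begin{thebibliography}{99}

\bibitem{fazel}
M.~Fazel, R.~Ge, S.~M. Kakade, and M.~Mesbahi.
Global convergence of policy gradient methods for the linear quadratic
regulator.
In \emph{International Conference on Machine Learning}, 2018. arXiv:1801.05039.

\bibitem{ljw}
Y.~Liu, G.~Jing, and L.~Wang.
Action-dependent policies for multi-agent linear quadratic regulation.
arXiv:2611.24056, 2026.

\bibitem{rb}
Q.~Rebjock and N.~Boumal.
Fast convergence to non-isolated minima: four equivalent conditions for $C^2$
functions.
arXiv:2303.00096, 2023.

\bibitem{ak}
P.-A. Absil and K.~Kurdyka.
On the stable equilibrium points of gradient systems.
\emph{Systems \& Control Letters}, 55(7):573--577, 2006.

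\bibitem{ama}
P.-A. Absil, R.~Mahony, and B.~Andrews.
Convergence of the iterates of descent methods for analytic cost functions.
\emph{SIAM Journal on Optimization}, 16(2):531--547, 2005.

\bibitem{psz}
J.~Pr\"uss, G.~Simonett, and R.~Zacher.
On convergence of solutions to equilibria for quasilinear parabolic problems.
arXiv:0807.1539, 2008.

\bibitem{zy}
H.~Zhang and W.~Yin.
Gradient methods for convex minimization: better rates under weaker conditions.
arXiv:1303.4645, 2013.

\bibitem{aim}
C.~Liu, D.~Drusvyatskiy, M.~Belkin, D.~Davis, and Y.-A. Ma.
Aiming towards the minimizers: fast convergence of SGD for overparametrized
problems.
arXiv:2306.02601, 2023.

\bibitem{bc}
H.~H. Bauschke and P.~L. Combettes.
\emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}.
Springer, 2011.

\bibitem{sbm}
S.~Shakeri, P.~Baranyi, and M.~Mesbahi.
Hidden star-convexity in policy optimization for gain-scheduled LQR: extended
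version.
arXiv:2608.02493, 2026.

\bibitem{lewis}
F.~L. Lewis, D.~Vrabie, and V.~L. Syrmos.
\emph{Optimal Control}, third edition. Wiley, 2012.

\end{thebibliography}
\end{document}
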